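# Uniform R-Quadratic Convergence for Minimizing a Sum of Euclidean Norms with Linear Constraints in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Toh and Sun gave Newton methods that minimize a sum of Euclidean norms over a polyhedron with a quadratic rate. Their theorem needs rank and second-order conditions, and the rate begins at an iteration that depends on the data. For a fixed number $n$ of variables we remove both limitations. For every feasible instance of size $N$, we compute a feasible primal-dual pair with relative duality gap at most $\varepsilon$ in $C(n)\,N(\log N)^{n-1}(\log N+\log\log(1/\varepsilon))$ exact real operations, square roots included. The constant $C(n)$ grows rapidly with $n$ but depends on nothing else. Thus the relative gap can be made at most $2^{-2^k}$ after $k$ iterations of nearly linear amortized cost, for all $k\ge1$ and all data. The dependence on $\varepsilon$ is optimal up to a constant factor in this model of computation.

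**Key Words.** sum of norms, Newton method, quadratic convergence, degeneracy, central path, fixed dimension

**AMS(MOS) subject classifications.** 90C25, 90C51, 90C60, 65K05.

## 1 Introduction

This paper concerns the problem

$$f^*=\min_{x\in X}\ f(x),\qquad f(x)=\sum_{i=1}^m\|a_i-A_i^Tx\|, \tag{1.1}$$

where $X=\{x\in\Re^n: B_e^Tx=b_e,\ B^Tx\ge b\}$, $a_i\in\Re^d$, $A_i\in\Re^{n\times d}$, $B_e\in\Re^{n\times l}$ and $B\in\Re^{n\times\nu}$. Our only assumption on the data is that $X$ is nonempty. With $A=[A_1,\dots,A_m]$ and $a=(a_1;\dots;a_m)$, the dual problem is

$$\max\{a^Ty+b_e^Tg+b^Th:\ Ay+B_eg+Bh=0,\ h\ge0,\ \|y_i\|\le1\ \text{for all } i\}. \tag{1.2}$$

We measure the size of an instance by $N=md+l+\nu+2$.

Quadratically convergent methods for the unconstrained problem were given by Overton [16], Calamai and Conn [6], and Qi and Zhou [17], under conditions that include strict complementarity. Zhou, Toh and Sun [23, Theorem 4.3] (see also [24]) dispensed with strict complementarity and allowed linear constraints. They retain four assumptions, called (A1)–(A4) in [23]: full row rank of $A$, a second-order condition, and two linear independence conditions. More recent superlinear results for degenerate problems include those of Lee and Wright [11] on proximal Newton methods, and of Mohammad-Nezhad, Sampourmahani and Terlaky [13] on semidefinite programs under a predictor regularity condition. All these rates are local, with neighborhoods that depend on the data. Iterative refinement for second-order cone programs [18] reduces the gap quadratically per call of an inner solver, but the cost of the calls is not uniformly bounded.

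The known bounds that hold uniformly in the data are of two kinds.

* The interior-point method of Xue and Ye [21] and the ellipsoid method have cost proportional to $\log(1/\varepsilon)$. The geometric median algorithm of Cohen et al. [9] has cost polynomial in $\log(1/\varepsilon)$.
* Chandrasekaran and Tamir [7] applied elimination theory to the Fermat–Weber problem, and Renegar's algorithm for real algebraic formulae [19] has cost proportional to $\log\log(1/\varepsilon)$. Applied to (1.1) it needs an auxiliary variable for each norm, so its bound is exponential in $m$ even when $n$ is fixed.

This leaves a question. Can (1.1) be solved with a quadratic rate that holds from the start, for all data, at a cost polynomial in the number of norms and constraints? We show that for fixed $n$ a nearly linear cost suffices. Theorem 5.1 gives feasible points of (1.1) and (1.2) with duality gap at most $\varepsilon f^*$ in

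$$C(n)\,N(\log N)^{n-1}\bigl(\log N+\log\log(1/\varepsilon)\bigr) \tag{1.3}$$

real operations. To our knowledge, no data-independent bound polynomial in $N$ and $\log\log(1/\varepsilon)$ was known for (1.1) in general fixed dimension. The bound improves on the ellipsoid method once $\log(1/\varepsilon)$ is large compared with $(\log N)^n$. Theorem 6.1 restates it as global R-quadratic convergence without any of (A1)–(A4). The price is a different algorithm from that of [23], an R-rate in place of a Q-rate, and a constant $C(n)$ that is at least exponential.

Several ingredients are borrowed.

* The search procedure is Megiddo's [12]. Zemel [22] used it for $\ell_1$ regression, which is the unconstrained case $d=1$.
* The barrier is an instance of the compatibility construction of Nesterov and Nemirovskii [15].
* Dividing a central path into a few long, simple pieces goes back to Vavasis and Ye [20] in linear programming. We describe the pieces by maxima over level sets, as in the tropical and max central paths of [2, 3].
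* Fractional powers of the path parameter are used for local acceleration in [13].
* The step control follows Abbott's quadratic interval refinement [1].

Our contribution is a reduction of (1.1) to polytopes on which the central path has a number of pieces bounded in terms of $n$ alone, however many norms there are. We also show that each piece has an expansion with $n+3$ universal exponents, which lets it be crossed in doubly logarithmic time.

Section 2 introduces these polytopes, and section 3 studies their central paths. Section 4 presents the Newton method, and section 5 extends it to (1.1). Section 6 derives the convergence rate and a lower bound. Section 7 concludes.

### 1.1 Notation and Terminology

An *operation* is an exact addition, subtraction, multiplication, division, square root or comparison of real numbers. **Constants in $O(\cdot)$ depend only on $n$.** For nonnegative quantities, $s\approx t$ means $s=O(t)$ and $t=O(s)$. A *monomial* is a function $c\mu^\alpha$ of $\mu>0$, whose coefficient $c$ may depend on the data.

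We write $r_i(x)=a_i-A_i^Tx$, $r=(r_1;\dots;r_m)$, and

$$Y=\{y:\|y_i\|\le1\text{ for all }i\},\qquad L_y(x)=y^Tr(x).$$

Then $|L_y|\le f$ for $y\in Y$. By linear programming duality, $\min_XL_y$ is the best value of (1.2) for the given $y$. Finally, let

$$q=n+2,\qquad \Lambda=\{1-2^{-j}:0\le j\le n+1\}\cup\{1\}.$$

The set $\Lambda$ has $q+1$ elements, all of them multiples of $2^{1-q}$.

## 2 Cells, Optimality Conditions and Level Sets

In sections 2–4 the variable $x$ ranges over an affine subspace, identified with $\Re^p$, where $1\le p\le n$. We assume $d\le n+1$, which section 5 shows to be no restriction. Terms $r_i$ that vanish identically are omitted, and we take $y_i=0$ for them.

Let $\Delta\subset\Re^p$ be a simplex with vertices $x_0,\dots,x_p$ and barycentric coordinates $s_0,\dots,s_p$. Put $c_{ij}=\|r_i(x_j)\|_1$. A *cell* is a polytope with nonempty interior,

$$\mathcal C=\{x:s_j(x)\ge0,\ j=0,\dots,\kappa\},\qquad p\le\kappa<(p+1)^2,$$

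where $s_{p+1},\dots,s_\kappa$ are further nonconstant affine functions, such that:

**(C1)** no component of $r$ changes sign on $\Delta$;

**(C2)** for each $i$ there is $j(i)\le p$ with $c_{ij}s_j\le c_{i,j(i)}s_{j(i)}$ on $\mathcal C$ for $j=0,\dots,p$.

Put $c_i=c_{i,j(i)}>0$. By (C1), $\|r_i\|_1=\sum_{j\le p}c_{ij}s_j$ on $\Delta$. Hence

$$\|r_i\|\approx c_is_{j(i)}\quad\text{on }\mathcal C. \tag{2.1}$$

In particular, $f$ is smooth in the interior of $\mathcal C$. Let $x^*$ minimize $f$ on $\mathcal C$, and let $f_{\mathcal C}=f(x^*)$.

**Lemma 2.1** *There are unit vectors $u_i$ such that $u_i^Tr_i\ge0$ and $\ell:=L_u-f_{\mathcal C}\ge0$ on $\mathcal C$.*

**Proof.** Fix an interior point $x^\circ$. For $0<t<1$, let $x^t$ minimize $f$ on $\mathcal C_t=(1-t)\mathcal C+tx^\circ$, and put $u_i^t=r_i(x^t)/\|r_i(x^t)\|$. Then $L_{u^t}$ is the linearization of $f$ at $x^t$, so $L_{u^t}\ge f(x^t)\ge f_{\mathcal C}$ on $\mathcal C_t$. By (C1), $(u_i^t)^Tr_i\ge0$ on $\mathcal C$. Any limit point of $u^t$ as $t\to0$ has the required properties. ∎

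Define $\psi_i=\|r_i\|-u_i^Tr_i\ge0$ and $w_i=r_i-(u_i^Tr_i)u_i$. On $\mathcal C$ we have

$$f-f_{\mathcal C}=\ell+\sum_i\psi_i,\qquad \|w_i\|^2=(\|r_i\|+u_i^Tr_i)\,\psi_i\approx c_is_{j(i)}\psi_i. \tag{2.2}$$

Thus the affine maps $\ell$ and $w_i$ vanish at $x^*$. For $\delta>0$ let

$$K(\delta)=\{x\in\mathcal C:f(x)\le f_{\mathcal C}+\delta\},\qquad \sigma_j(\delta)=\max_{K(\delta)}s_j .$$

Each $\sigma_j$ is positive, nondecreasing and concave. Hence $\sigma_j(c\delta)\le c\,\sigma_j(\delta)$ for $c\ge1$.

**Theorem 2.1** *The half-line $(0,\infty)$ is a union of $O(1)$ relatively closed intervals, on each of which every $\sigma_j$ satisfies $\sigma_j\approx\hat\sigma_j$ for a monomial $\hat\sigma_j$ with exponent $\alpha_j\in\Lambda$. Moreover, $(1+\alpha_j)/2\in\Lambda$ for $j\le p$.*

**Proof.** We first replace the $m$ norms by $p+1$ quadratic constraints. For $j\le p$ choose a $p\times p$ matrix $W_j$ with

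$$\|W_j(x-x^*)\|^2=\sum_{i:\,j(i)=j}\|w_i(x)\|^2/c_i .$$

By (2.2), this quantity is $\approx s_j\sum_{j(i)=j}\psi_i$ on $\mathcal C$. By (2.1), these $\psi_i$ vanish where $s_j=0$. Therefore the convex set

$$\Omega(\delta)=\{x\in\mathcal C:\ \ell(x)\le\delta,\ \|W_j(x-x^*)\|^2\le\delta s_j(x)\ \ (j\le p)\}$$

satisfies $K(\delta/c)\subseteq\Omega(\delta)\subseteq K(c\delta)$ for some $c=O(1)$. Hence $R_j(\delta):=\max_{\Omega(\delta)}s_j\approx\sigma_j(\delta)$ for all $j\le\kappa$.

Next we show that $R(\delta)$ is an approximate fixed point of a map defined by linear programs. For a positive vector $R$ put

$$\Pi(\delta,R)=\{x\in\mathcal C:\ \ell(x)\le\delta,\ \|W_j(x-x^*)\|_\infty\le\sqrt{\delta R_j}\ \ (j\le p)\}$$

and $T_j(\delta,R)=\max_{\Pi(\delta,R)}s_j$. We claim that

$$T_j(\delta,R(\delta))\approx R_j(\delta). \tag{2.3}$$

The inequality "$\ge$" holds because $\Omega(\delta)\subseteq\Pi(\delta,R(\delta))$. For the converse, let $\bar x\in\Omega(\delta)$ be the average of maximizers of $s_0,\dots,s_\kappa$, so that $s_j(\bar x)\ge R_j(\delta)/(\kappa+1)$. Given $x\in\Pi(\delta,R(\delta))$, set

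$$x'=\tfrac12\bar x+tx+(\tfrac12-t)x^*,\qquad t=\frac1{5\sqrt{p(\kappa+1)}}.$$

Then $x'\in\mathcal C$, $\ell(x')\le\delta$, and

$$\|W_j(x'-x^*)\|^2\le(\tfrac12+\tfrac15)^2\,\delta s_j(\bar x)\le\delta s_j(x').$$

So $x'\in\Omega(\delta)$ and $t\,s_j(x)\le s_j(x')\le R_j(\delta)$. This proves (2.3).

In the variable $x-x^*$, the polytope $\Pi(\delta,R)$ has a fixed constraint matrix with $O(1)$ rows. Its right-hand sides are $s_j(x^*)\ge0$, $\delta$ and $\sqrt{\delta R_j}$. By linear programming duality, $T_j$ is the minimum of $O(1)$ linear combinations of

$$1,\quad\delta,\quad\sqrt{\delta R_0},\ \dots,\ \sqrt{\delta R_p}$$

with fixed nonnegative coefficients, one combination for each dual vertex. None is identically zero, by (2.3). Replace each combination by its largest term, and call the resulting function $\hat T_j$. Then $\hat T_j\approx T_j$.

In the coordinates $\log R$, the map $\hat T(\delta,\cdot)$ is a contraction with factor $1/2$ in the maximum norm, and it is Lipschitz in $\log\delta$. It therefore has a unique fixed point $\hat R(\delta)$, which is continuous in $\delta$. By (2.3),

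$$\|\log\hat R(\delta)-\log R(\delta)\|_\infty\le2\|\log\hat T(\delta,R(\delta))-\log R(\delta)\|_\infty=O(1).$$

For each $\delta$, the vector $\hat R(\delta)$ solves one of $O(1)$ systems whose $j$th equation has the form

$$R_j=c,\qquad R_j=c\delta,\qquad\text{or}\qquad R_j=c\sqrt{\delta R_{j'}}\quad(j'\le p),$$

with $c>0$. Each system is linear and contractive in logarithmic coordinates. Its unique positive solution is thus a vector of monomials, whose exponents satisfy, respectively,

$$\alpha_j=0,\qquad\alpha_j=1,\qquad 1-\alpha_j=\tfrac12(1-\alpha_{j'}).$$

Follow the pointers $j\to j'$. If they enter a cycle, then $\alpha_j=1$. Otherwise they reach an equation of one of the first two kinds within $p+1$ steps, and within $p$ steps if $j\le p$. This gives the stated exponents.

Finally, two distinct monomials agree at no more than one point. The continuous function $\hat R_j$ can therefore switch between its $O(1)$ candidate monomials only $O(1)$ times. ∎

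## 3 Barrier Reformulation

Minimizing $f$ on $\mathcal C$ amounts to minimizing $\gamma(z)=\tau-f_{\mathcal C}$ over $Z=\{z=(x;\tau):x\in\mathcal C,\ \tau\ge f(x)\}$. Define

$$F(z)=-\log(\tau-f(x))-d\sum_{j=0}^\kappa\log s_j(x),\qquad\theta=1+d(\kappa+1)=O(1).$$

**Lemma 3.1** *$F$ is a $\theta$-self-concordant barrier for $Z$.*

**Proof.** Clearly $F$ tends to infinity at the boundary of $Z$. Let primes denote derivatives along a fixed direction at an interior point. Since $r_i=\sum_{j\le p}s_jr_i(x_j)$,

$$\|r_i'\|\le\sum_{j\le p}c_{ij}|s_j'|\le\|r_i\|_1\max_j\frac{|s_j'|}{s_j}\le\xi_3\|r_i\|,\qquad \xi_3:=\Bigl(d\sum_j(s_j'/s_j)^2\Bigr)^{1/2}.$$

Also $\|r_i\|'''=-3\|r_i\|''\,r_i^Tr_i'/\|r_i\|^2$. Hence $|f'''|\le3\xi_3f''$.

Put $\xi_1=|\tau'-f'|/(\tau-f)$ and $\xi_2=(f''/(\tau-f))^{1/2}$. Then $F''=\xi_1^2+\xi_2^2+\xi_3^2$, which is positive for a nonzero direction. Scale the direction so that $F''=1$. We obtain

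$$|F'''|\le2\xi_1^3+3\xi_1\xi_2^2+3\xi_2^2\xi_3+2\xi_3^3=(\xi_1+\xi_3)\bigl(3-(\xi_1+\xi_3)^2\bigr)\le2,$$

and $|F'|\le\xi_1+\sqrt{d(\kappa+1)}\,\xi_3\le\sqrt\theta$. ∎

Let $z(\mu)=(x(\mu);\tau(\mu))$ minimize $\varphi_\mu=\gamma/\mu+F$. Write $\|v\|_z=(v^T\nabla^2F(z)v)^{1/2}$, let $\|\cdot\|_z^*$ be the dual norm, and abbreviate $\|\cdot\|_{z(\mu)}$ to $\|\cdot\|_\mu$. The Newton decrement is $\lambda_\mu(z)=\|\nabla\varphi_\mu(z)\|_z^*$. Neither it nor the Newton step involves the unknown $f_{\mathcal C}$. We use the following standard facts [14, Chapter 4], in which $z\in\operatorname{int}Z$.

**(B1)** If $\rho=\|z'-z\|_z<1$, then $z'\in\operatorname{int}Z$ and $\|\cdot\|_{z'}\le\|\cdot\|_z/(1-\rho)$.

**(B2)** If $\lambda=\lambda_\mu(z)\le\frac14$, then $\|z-z(\mu)\|_\mu\le2\lambda$, and a full Newton step gives an interior point with decrement at most $2\lambda^2$. If $\rho=\|z-z(\mu)\|_\mu\le\frac14$, then $\lambda_\mu(z)\le2\rho$.

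**(B3)** With $\rho=\|z-z(\mu)\|_\mu$, we have $\varphi_\mu(z)-\varphi_\mu(z(\mu))\ge\rho-\log(1+\rho)$. If $\lambda_\mu(z)>\frac14$, a damped Newton step lowers $\varphi_\mu$ by at least an absolute constant.

**(B4)** $\|\nabla F(z)\|_z^*\le\sqrt\theta$ and $\gamma(z(\mu))\le\theta\mu$. If $z'\in Z$ and $\nabla F(z)^T(z'-z)\ge0$, then $\|z'-z\|_z\le3\theta$.

**Lemma 3.2**

*(i) $\tau(\mu)-f(x(\mu))=\mu$, and every $z\in Z$ with $\gamma(z)\le\mu$ satisfies $\|z-z(\mu)\|_\mu\le3\theta$.*

*(ii) $s_j(x(\mu))\approx\sigma_j(\mu)$ for all $j$.*

*(iii) If $\mu'\le\mu$, then $\|\cdot\|_{\mu'}\le6\theta^2(\mu/\mu')\|\cdot\|_\mu$.*

**Proof.** (i) The equation is stationarity in $\tau$. It gives $\gamma(z(\mu))\ge\mu$. Hence $\nabla F(z(\mu))^T(z-z(\mu))=(\gamma(z(\mu))-\gamma(z))/\mu\ge0$, and (B4) applies.

(ii) Applying (i) to $(x;f(x))$ with $x\in K(\mu)$ gives $s_j(x)\le(1+3\theta)s_j(x(\mu))$. Conversely, $x(\mu)\in K(\theta\mu)$, so $s_j(x(\mu))\le\theta\sigma_j(\mu)$.

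(iii) Let $\|v\|_\mu=1$. Both points $z(\mu)\pm v$ lie in $Z$. Since $\gamma$ is affine and nonnegative on $Z$, both have $\gamma\le2\theta\mu$. Contract them towards $(x^*;f_{\mathcal C})$ by the factor $t=\mu'/(2\theta\mu)$. The resulting points have $\gamma\le\mu'$ and differ by $2tv$. By (i), $2t\|v\|_{\mu'}\le6\theta$. ∎

Theorem 2.1 describes the path only up to constant factors. The next result turns this into an exponentially accurate description. For a finite set $E\subset(0,\infty)$ let

$$D(\mu)=\min_{\mu'\in E}|\log(\mu/\mu')|.$$

**Proposition 3.1** *There is a number $\Gamma=O(\sqrt N)$, $\Gamma\ge3$, with the following property. Every compact interval $J\subset(0,\infty)$ contains a set $E$ of $O(1)$ points, including its endpoints, such that on each interval $I$ between consecutive points of $E$ there is a curve $\hat z(\mu)=\sum_{\alpha\in\Lambda}\mu^\alpha z_\alpha$ satisfying*

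$$\|z(\mu)-\hat z(\mu)\|_\mu\le\Gamma\exp(-2^{-q}D(\mu)) \tag{3.1}$$

*for all $\mu\in I$ at which the right-hand side is at most $1$.*

**Proof.** Put into $E$ the endpoints of $J$ and the division points of Theorem 2.1 that lie in $J$. On one of the resulting intervals, define the scaled vector $v_\mu(z)=(\tilde\gamma,\tilde\ell,(\tilde s_j),(\tilde r_i),(\tilde w_i))$ by

$$\tilde\gamma=\frac\gamma\mu,\quad\tilde\ell=\frac\ell\mu,\quad\tilde s_j=\frac{s_j}{\hat\sigma_j(\mu)},\quad\tilde r_i=\frac{r_i}{c_i\hat\sigma_{j(i)}(\mu)},\quad\tilde w_i=\frac{w_i}{\sqrt{\mu c_i\hat\sigma_{j(i)}(\mu)}}.$$

Each coordinate of $v_\mu(z)$ is a fixed affine function of $z$ multiplied by $\mu^{-\alpha}$, for some $\alpha\in\Lambda$. Treating the coordinates as independent variables, let

$$S(v)=\tilde\gamma-\tilde\ell-\sum_i\frac{\|\tilde w_i\|^2}{\|\tilde r_i\|+u_i^T\tilde r_i},\qquad\Psi(v)=\tilde\gamma-\log S(v)-d\sum_j\log\tilde s_j .$$

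The domain of $\Psi$ is the set where the denominators, the $\tilde s_j$ and $S$ are all positive. By (2.2), $v_\mu(z)$ lies in this domain exactly when $z\in\operatorname{int}Z$. In that case $S=(\tau-f)/\mu$, and $\varphi_\mu(z)-\Psi(v_\mu(z))$ depends only on $\mu$. The function $\Psi$ itself does not depend on $\mu$.

Consider $v=v_\mu(z(\mu))$. By Lemma 3.2, (B4) and (2.1), we have $S=1$ and $0\le\tilde\ell\le\tilde\gamma\le\theta$. Moreover, the $\tilde s_j$, the $\|\tilde r_i\|$ and the denominators are all $\approx1$. It follows that $\|\tilde w_i\|=O(1)$, and so $\|v\|_\infty=O(1)$. Each quotient in $S$ is then $O(1)$-Lipschitz on a ball about $v$ whose radius depends only on $n$. Consequently there is $M=O(N)$ such that, in the maximum norm,

$$\Psi\text{ is defined and }M\text{-Lipschitz within distance }1/M\text{ of }v_\mu(z(\mu)). \tag{3.2}$$

For each $\mu$, choose a set $\mathcal B$ of $p+1$ coordinates of $v_\mu$ whose gradients in $z$ have the largest absolute determinant. This determinant is nonzero, since $\gamma,s_1,\dots,s_p$ have independent gradients. All the determinants are monomials in $\mu$, with $O(1)$ possible exponents. After adding $O(1)$ points to $E$, we may therefore keep $\mathcal B$ fixed on each interval $I$.

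On $I$, every coordinate can be written as

$$v_\mu(z)_k=e_{k}(\mu)+\sum_{j\in\mathcal B}e_{kj}(\mu)\,v_\mu(z)_j . \tag{3.3}$$

The coefficients are monomials whose exponents are multiples of $2^{1-q}$. Cramer's rule and the choice of $\mathcal B$ give $|e_{kj}|\le1$ on $I$. Setting $z=z(\mu)$ then gives $|e_k|=O(1)$ on $I$. These bounds hold at both ends of $I$. Hence each coefficient is either constant or of size $O(\exp(-2^{1-q}D(\mu)))$.

Let $\bar\mu$ be the geometric midpoint of $I$, so that $D(\bar\mu)\ge D(\mu)$ on $I$. Let $\Phi_\mu$ be the affine bijection defined by $v_\mu(\Phi_\mu z)_j=v_{\bar\mu}(z)_j$ for $j\in\mathcal B$. Put

$$\hat z(\mu)=\Phi_\mu z(\bar\mu),\qquad\check z=\Phi_\mu^{-1}z(\mu).$$

The unscaled affine functions indexed by $\mathcal B$ take monomial values at $\hat z(\mu)$, with exponents in $\Lambda$. Since $0\in\Lambda$, the curve $\hat z$ has the required form.

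Subtract (3.3) at $\bar\mu$ from (3.3) at $\mu$. The constant coefficients cancel, and we get

$$\|v_\mu(\hat z(\mu))-v_{\bar\mu}(z(\bar\mu))\|_\infty\le\eta,\qquad\|v_\mu(z(\mu))-v_{\bar\mu}(\check z)\|_\infty\le\eta,$$

where $\eta=c\exp(-2^{1-q}D(\mu))$ and $c=O(1)$. Take $\Gamma=\sqrt{8Mc}$, enlarging $c$ if necessary so that $\Gamma\ge3$. The right-hand side of (3.1) is then $\sqrt{8M\eta}$. If it is at most $1$, then (3.2) and the optimality of $z(\bar\mu)$ give

$$\Psi(v_\mu(\hat z(\mu)))\le\Psi(v_{\bar\mu}(z(\bar\mu)))+M\eta\le\Psi(v_{\bar\mu}(\check z))+M\eta\le\Psi(v_\mu(z(\mu)))+2M\eta .$$

By (B3), $\rho=\|\hat z(\mu)-z(\mu)\|_\mu$ satisfies $\rho-\log(1+\rho)\le2M\eta\le\frac14$. This forces $\rho\le1$, and then $\rho^2/4\le2M\eta$, which is (3.1). ∎

## 4 The Extrapolated Newton Method

The method computes $q+1$ nearby points of the central path and extrapolates them by a rule that is exact for the powers $\mu^\alpha$, $\alpha\in\Lambda$. It needs no knowledge of $u$, $x^*$ or $E$. Its input is a cell $\mathcal C$, a positive number $U\ge\max_{\mathcal C}f$, and $\varepsilon\in(0,\frac14]$. Let

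$$\beta_0=\frac1{16(q+1)^2\theta},\qquad L=(q+1)^2+5 .$$

**Algorithm 4.1**

**Step 0.** *Let $x$ be the average of the vertices of $\mathcal C$. Set $z=(x;f(x)+U)$, $\mu=U$ and $\beta=\beta_0$. Take Newton steps for $\varphi_\mu$, damped while $\lambda_\mu(z)>\frac14$, until $\lambda_\mu(z)\le\beta$.*

**Step 1.** *If $\mu\le\varepsilon U/(2\theta)$, take Newton steps until $\lambda_\mu(z)\le\varepsilon/(200\theta^3)$. Return $x$ and $y$, where $y_i=r_i(x)/\|r_i(x)\|$, and stop.*

**Step 2.** *For $j=0,\dots,q$, set $\mu_j=(1-\beta)^j\mu$. Obtain $z_j$ from $z$ by $\lceil\log_2L\rceil+1$ Newton steps for $\varphi_{\mu_j}$.*

**Step 3.** *Solve the Vandermonde system*

$$\sum_{j=0}^q\omega_j(1-\beta)^{j\alpha}=\beta^\alpha,\qquad\alpha\in\Lambda, \tag{4.1}$$

*and set $\tilde z=\sum_j\omega_jz_j$.*

**Step 4.** *If $\tilde z\in\operatorname{int}Z$ and $\lambda_{\beta\mu}(\tilde z)\le\beta^2$, replace $(z,\mu,\beta)$ by $(\tilde z,\beta\mu,\beta^2)$ (a long step). Otherwise replace it by $(z_1,\mu_1,\min\{\sqrt\beta,\beta_0\})$ (a short step). Go to Step 1.*

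The powers in (4.1) are computed by repeated square roots. Each Newton system has order $p+1$ and can be formed and solved in $O(N)$ operations.

Apply Proposition 3.1 with $J=[\varepsilon U/(2\theta),U]$. Write $H=\log(1/\beta)$, $G=\log\Gamma$ and $C_0=2^qL+1$.

**Lemma 4.1** *Every iteration starts with $\lambda_\mu(z)\le\beta\le\beta_0$. If $\mu\in J$ and $D(\mu)\ge C_0(H+G)$, the step is long.*

**Proof.** Suppose $\lambda_\mu(z)\le\beta\le\beta_0$. We have $\mu/\mu_j\le1+2q\beta\le2$ and

$$\nabla\varphi_{\mu_j}=\frac\mu{\mu_j}\nabla\varphi_\mu-\Bigl(\frac\mu{\mu_j}-1\Bigr)\nabla F .$$

Hence $\lambda_{\mu_j}(z)\le2(q+1)\sqrt\theta\,\beta\le\frac12\sqrt\beta$. By (B2),

$$\lambda_{\mu_j}(z_j)\le\tfrac12\beta^L,\qquad\|z_j-z(\mu_j)\|_{\mu_j}\le\beta^L .$$

The first assertion now follows by induction.

The $\omega_j$ are the coefficients of the polynomial that takes the values $\beta^\alpha\le1$ at the nodes $(1-\beta)^\alpha$. These nodes lie in $[\frac12,1]$ and are at least $2^{-q}\beta$ apart. Lagrange's formula gives

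$$\sum_j|\omega_j|\le(q+1)\bigl(2^{q+1}/\beta\bigr)^q\le\beta^{-(q+1)^2}.$$

Now let $D(\mu)\ge C_0(H+G)$. Then $[\beta\mu,\mu]$ lies in a single interval $I$, and $D\ge2^q(LH+G)$ on $[\beta\mu,\mu]$. So the error (3.1) is at most $\beta^L$ at $\beta\mu$ and at each $\mu_j$. By (4.1), $\hat z(\beta\mu)=\sum_j\omega_j\hat z(\mu_j)$. Lemma 3.2(iii) yields

$$\|\tilde z-z(\beta\mu)\|_{\beta\mu}\le\beta^L+\beta^{-(q+1)^2}\cdot\frac{6\theta^2}\beta\cdot2\beta^L\le13\theta^2\beta^4\le\tfrac12\beta^2 .$$

By (B1) and (B2), the test in Step 4 succeeds. ∎

**Theorem 4.1** *Algorithm 4.1 stops after $O(\log N+\log\log(1/\varepsilon))$ Newton systems. It returns $x\in\mathcal C$ and $y\in Y$ with*

$$f(x)\le\min_{\mathcal C}L_y+\varepsilon U .$$

**Proof.** For Step 0, write

$$\varphi_U=\frac{f-f_{\mathcal C}}U+\Bigl[\frac{\tau-f}U-\log(\tau-f)\Bigr]-d\sum_j\log s_j .$$

Since $\mathcal C$ has $O(1)$ vertices, each of the three terms starts within $O(1)$ of its infimum. By (B3) and (B2), Step 0 takes $O(1)$ steps. The final steps in Step 1 number $O(\log\log(1/\varepsilon))$ by (B2). Each pass through Steps 2–4 uses $O(1)$ systems, so it remains to count these passes.

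We claim that $D(\mu)\le3C_0(H+G)$ at the start of every pass. Initially $D=0$. A long step raises $D$ by at most $H$ and doubles $H$, so it preserves the inequality. A short step starts with $D<C_0(H+G)$ by Lemma 4.1. It raises $D$ by at most $1$ and at worst halves $H$, so the inequality holds afterwards too.

The variable $t=\log(U/\mu)$ has to cross an interval of length $T=\log(2\theta/\varepsilon)$. By the claim, a long step advances $t$ by

$$H\ge\max\{1,\ D/(3C_0)-G\}.$$

Since $|E|=O(1)$, the set where $D\le6C_0G$ consists of $O(1)$ intervals of $t$, each of length $O(G)$. So $O(G)$ long steps start there. Elsewhere a long step advances $t$ by at least $D/(6C_0)$, so $O(1)$ of them start in each range $2^i\le D<2^{i+1}$. Hence there are $O(G+\log T)$ long steps.

A short step with $\beta<\beta_0$ halves $H$. Such steps are therefore no more numerous than the long steps. A short step with $\beta=\beta_0$ starts where $D=O(G)$ and advances $t$ by at least $\beta_0$, so there are $O(G)$ of these. As $G=O(\log N)$, the count follows.

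To prove the inequality, let $z=(x;\tau)$ be the final point and $\lambda=\lambda_\mu(z)$. Fix $x'\in\mathcal C$ and put

$$e=L_y(x')-f(x)=\nabla f(x)^T(x'-x),\qquad v=(x'-x;\,e).$$

The derivative of $\tau-f$ along $v$ vanishes at $z$. Thus

$$-\lambda\|v\|_z\le\nabla\varphi_\mu(z)^Tv=\frac e\mu-d\sum_j\frac{s_j(x')-s_j(x)}{s_j(x)}\le\frac e\mu+\theta .$$

Now $v=(x';U)-(x;U)+(0;e)$, where $|e|\le2U$ and $\|(0;1)\|_U=1/U$. By Lemma 3.2(i), $\|v\|_U\le6\theta+2\le8\theta$. By (B1), (B2) and Lemma 3.2(iii), $\|v\|_z\le2\|v\|_\mu\le96\theta^3U/\mu$. Therefore $e\ge-\theta\mu-96\theta^3\lambda U\ge-\varepsilon U$. ∎

## 5 The Global Method

We now locate a cell that contains a nearly optimal point. We use two known results in fixed dimension.

**(M1)** A linear program with $O(1)$ variables and $O(N)$ constraints can be solved, together with its dual, in $O(N)$ operations [12, 8].

**(M2)** Given $O(N)$ hyperplanes in $\Re^p$, the position of an unknown point relative to all of them can be determined deterministically with $O(N)$ operations and $O(\log N)$ queries. Each query asks for the position of the point relative to one hyperplane chosen by the procedure [12].

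For a finite set $\mathcal Y\subset Y$ let $f_{\mathcal Y}=\max\{0,\max_{y\in\mathcal Y}L_y\}$. This is a convex function with $0\le f_{\mathcal Y}\le f$. Fix $U>0$, and let $P$ be a polytope on which $f\le U$. An *$\varepsilon$-solution on $P$* is a pair $(x,\mathcal Y)$ with

$$x\in P,\qquad f(x)\le\min_Pf_{\mathcal Y}+\varepsilon U .$$

This property survives any enlargement of $\mathcal Y$. The next lemma answers a query by solving two problems of lower dimension.

**Lemma 5.1** *Let $\pi$ be an affine function with range $[\pi_-,\pi_+]$ on $P$, where $\pi_-<0<\pi_+$, and let $0<\eta\le\frac12$. Let $(x^0,\mathcal Y^0)$ and $(x^1,\mathcal Y^1)$ be $\eta^2$-solutions on $P\cap\{\pi=0\}$ and $P\cap\{\pi=\eta\pi_+\}$, respectively. Put*

$$P'=\begin{cases}P\cap\{\pi\ge0\}&\text{if }f(x^1)\le f(x^0)-\eta^2U,\\ P\cap\{\pi\le0\}&\text{otherwise.}\end{cases}$$

*Then $\min_{P'}f_{\mathcal Y}\le\min_Pf_{\mathcal Y}+3\eta U$ for every $\mathcal Y\supseteq\mathcal Y^0\cup\mathcal Y^1$.*

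**Proof.** The function $\chi(t)=\min\{f_{\mathcal Y}(x):x\in P,\ \pi(x)=t\pi_+\}$ is convex on $[\pi_-/\pi_+,1]$, with values in $[0,U]$. Both $f(x^0)-\chi(0)$ and $f(x^1)-\chi(\eta)$ lie in $[0,\eta^2U]$.

In the first case $\chi(\eta)\le\chi(0)$. Convexity gives $\chi(t)\ge\chi(0)$ for $t\le0$, so nothing is lost.

In the second case $\chi(\eta)\ge\chi(0)-2\eta^2U$. For $\eta\le t\le1$, convexity gives $\chi(t)\ge\chi(0)-2\eta U$. For $0\le t\le\eta$, write $\eta$ as a convex combination of $t$ and $1$. The weight on $1$ is at most $\eta$, so $\chi(\eta)\le\chi(t)+\eta U$. In both ranges $\chi(0)\le\chi(t)+3\eta U$. ∎

The following recursive algorithm takes a tolerance $\varepsilon\in(0,\frac14]$ and a polytope $P\subset\Re^p$ with nonempty interior, given by $O(N)$ inequalities. Let $Q=O(\log N)$, $Q\ge1$, bound the total number of queries in Steps 1–3, and put $\eta=\varepsilon/(6Q)$.

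The algorithm maintains a current polytope, initially $P$. To *search* a list of affine functions means to run (M2) on the zero sets of its nonconstant members, answering each query as follows. If the current polytope lies on one side of the query hyperplane, report that side. Otherwise obtain two $\eta^2$-solutions recursively, cut the current polytope as in Lemma 5.1, and report the side that was kept.

**Algorithm 5.1**

**Step 0.** *If $p=0$, return the only point $x$ of $P$ and $\{y\}$, where $y\in Y$ satisfies $L_y(x)=f(x)$.*

**Step 1.** *Search the constraint functions of $P$ and the components of $r$. Call the resulting polytope $P_1$.*

**Step 2.** *Search the functions defining the hyperplanes spanned by vertices of $P_1$, obtaining $P_2$. Find a $p$-simplex $\Delta\supseteq P_2$ whose vertices are vertices of $P_1$.*

**Step 3.** *With $s_j$ and $c_{ij}$ as in section 2, search all the functions $c_{ij}s_j-c_{ij'}s_{j'}$, obtaining $P_3$. Let $j(i)$ maximize $c_{ij}s_j$ at an interior point of $P_3$, and set*

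$$\mathcal C=\{x\in\Delta:\ c_{ij}s_j(x)\le c_{i,j(i)}s_{j(i)}(x)\text{ for all }i,j\}.$$

**Step 4.** *Run Algorithm 4.1 on $\mathcal C$ with tolerance $\varepsilon/2$, obtaining $x$ and $y$. Return $x$ and the set $\mathcal Y$ formed by $y$ and all sets returned by the recursive calls.*

**Proposition 5.1** *Algorithm 5.1 is well defined and returns an $\varepsilon$-solution on $P$ with $|\mathcal Y|=O((\log N)^p)$. For $p\ge1$ it uses*

$$O\bigl(N(\log N)^{p-1}(\log N+\log\log(1/\varepsilon))\bigr)$$

*operations.*

**Proof.** We use induction on $p$, the case $p=0$ being clear. The current polytope always has nonempty interior. Both slices in Lemma 5.1 meet that interior, so the recursive calls are legitimate.

For a given search, let $\mathcal O$ be the intersection of the open half-spaces reported. It contains the interior of the polytope that results from the search. Every point of $\mathcal O$, taken as the unknown point in (M2), would produce the same answers. Hence all points of the open set $\mathcal O$ lie strictly on the same side of each listed hyperplane.

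In Step 1 this gives $\mathcal O\subseteq P$. So $P_1$ is the closure of $\mathcal O$ and is described by $O(\log N)$ inequalities. Also, no component of $r$ changes sign on $P_1$. Its vertices, and the hyperplanes and simplices that they span, can be enumerated in $(\log N)^{O(1)}=O(N)$ operations.

In Step 2, an interior point of $P_2$ lies in one of these $p$-simplices $\Delta$ by Carathéodory's theorem. No facet hyperplane of $\Delta$ meets the interior of $P_2$. Thus $P_2\subseteq\Delta\subseteq P_1$, and (C1) holds.

In Step 3, none of the listed functions changes sign on $P_3$. Hence $P_3\subseteq\mathcal C\subseteq P$, and (C2) holds. Every added inequality that is not automatic on $\Delta$ has the form $s_j\le c\,s_{j'}$ with $j\ne j'$. For each ordered pair $(j,j')$ we keep only the smallest $c$. Then $\mathcal C$ has at most $(p+1)^2$ inequalities, so it is a cell.

Theorem 4.1 and at most $Q$ applications of Lemma 5.1 now give

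$$f(x)\le\min_{P_3}f_{\mathcal Y}+\tfrac12\varepsilon U\le\min_Pf_{\mathcal Y}+3Q\eta U+\tfrac12\varepsilon U=\min_Pf_{\mathcal Y}+\varepsilon U .$$

The recursion has depth at most $n$, and each call makes $O(\log N)$ further calls. This bounds $|\mathcal Y|$. Every polytope that occurs has $O(N)$ inequalities, and every tolerance is at least $(\varepsilon/N)^{O(1)}$. The range of $\pi$ in a query is found by (M1). The cost $V_p$ in dimension $p$ therefore satisfies $V_0=O(N)$ and

$$V_p\le O(\log N)\,(V_{p-1}+N)+O\bigl(N(\log N+\log\log(1/\varepsilon))\bigr).$$

The stated bound follows. ∎

We can now prove the main result.

**Theorem 5.1** *For each $n$ there are a constant $C(n)$ and a deterministic algorithm with the following property. Given any instance of (1.1) with $X\ne\emptyset$ and any $\varepsilon\in(0,\frac14]$, it computes $x\in X$ and a feasible point $(y;g;h)$ of (1.2) with*

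$$f(x)-(a^Ty+b_e^Tg+b^Th)\le\varepsilon f^*,$$

*using at most $C(n)\,N(\log N)^{n-1}(\log N+\log\log(1/\varepsilon))$ operations.*

**Proof.** It suffices to find $x\in X$ and $y\in Y$ with

$$f(x)\le\min_XL_y+\varepsilon f^*, \tag{5.1}$$

because one more linear program then supplies $g$ and $h$. We shall use the fact that $O(1)$ linear programs yield the affine hull and a relative interior point of a polytope. To find them, repeatedly maximize and minimize in the directions normal to the affine hull of the points found so far.

We make two reductions. First, the values of $r_i$ lie in a subspace of dimension at most $n+1$. Passing to orthonormal coordinates in it, we may assume $d\le n+1$.

Second, we may assume that $f$ has bounded level sets on $X$. To see this, take $\bar v$ in the relative interior of the cone $\mathcal K=\{v:A^Tv=0,\ B_e^Tv=0,\ B^Tv\ge0\}$, computed after intersecting $\mathcal K$ with a box. Delete the inequalities with $B_j^T\bar v>0$. They can be restored at the end by adding a multiple of $\bar v$ to $x$, which leaves $r(x)$ unchanged. The remaining forms $B_j^Tv$ vanish on $\mathcal K$. If $v$ lies in the corresponding cone $\mathcal K'$ of the reduced problem, then $v+t\bar v\in\mathcal K$ for large $t$, so these forms also vanish at $v$. Thus $\mathcal K'$ is a subspace along which $r$ and the remaining constraints are constant. Restricting $x$ to its orthogonal complement makes the level sets bounded and leaves $r(X)$ unchanged.

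Now solve the linear program $\zeta=\min_X\|r\|_\infty$, with solution $\bar x$. If $\zeta=0$, then $\bar x$ and $y=0$ satisfy (5.1). Otherwise $\zeta\le f^*\le f(\bar x)\le N\zeta$. Put

$$P=\{x\in X:\|r(x)\|_\infty\le N\zeta\},\qquad U=N^2\zeta .$$

Then $P$ is a polytope on which $f\le U$. Run Algorithm 5.1 in the affine hull of $P$ with tolerance $\varepsilon/N^2$. Let $x$ be the better of its output and $\bar x$.

Add to $\mathcal Y$ all signed coordinate vectors of $\Re^{md}$. On $X\setminus P$ we then have $f_{\mathcal Y}\ge\|r\|_\infty>N\zeta\ge f(x)$. Therefore

$$f(x)\le\min_Xf_{\mathcal Y}+\varepsilon\zeta .$$

Minimizing $f_{\mathcal Y}$ over $X$ is a linear program with $n+1$ variables and $O(N)$ constraints. Its dual solution gives a convex combination $y$ of $\mathcal Y\cup\{0\}$ with $\min_XL_y=\min_Xf_{\mathcal Y}$. This proves (5.1). Forming this program and $y$ costs $O(N(\log N)^n)$ operations, and Proposition 5.1 bounds the rest. ∎

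## 6 Rate of Convergence and a Lower Bound

To pass from function values to distances we use a quadratic growth bound. Such bounds are known for group norms (see [25]), and we include a short proof. Let $\mathcal S$ be the solution set of (1.1).

**Lemma 6.1** *For each feasible instance there is a constant $c$, depending on the data, such that $\operatorname{dist}(x,\mathcal S)\le c\sqrt{f(x)-f^*}$ for all $x\in X$ with $f(x)\le2f^*$.*

**Proof.** The optimality conditions give $y\in Y$ with $L_y\ge f^*$ on $X$. Write $y_i=\|y_i\|u_i$ with unit vectors $u_i$, and let $w_i=r_i-(u_i^Tr_i)u_i$. For $x\in X$ and $\delta=f(x)-f^*$,

$$\|r_i\|-u_i^Tr_i\le2(\|r_i\|-y_i^Tr_i)\le2\delta .$$

Hence

$$\|w_i(x)\|^2\le4\delta f(x),\qquad u_i^Tr_i(x)\ge-2\delta,\qquad L_u(x)\le f^*+\delta .$$

For $\delta=0$ these conditions are linear, and together with $x\in X$ they describe $\mathcal S$ exactly. By Hoffman's theorem [10], the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. The result follows. ∎

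**Theorem 6.1** *For every feasible instance of (1.1), one can generate feasible points $x^k$ of (1.1) and $(y^k;g^k;h^k)$ of (1.2) such that*

$$f(x^k)-(a^Ty^k+b_e^Tg^k+b^Th^k)\le2^{-2^k}f^*\qquad\text{for all }k\ge1 .$$

*The first $k$ terms cost $O(kN(\log N)^n)$ operations in total, with a constant depending only on $n$. Moreover, $\operatorname{dist}(x^k,\mathcal S)\le c\,2^{-2^{k-1}}$, where $c$ depends on the data.*

**Proof.** For $j=1,2,4,8,\dots$, apply Theorem 5.1 with $\varepsilon=2^{-2^j}$, and use the output for every $k$ with $j/2<k\le j$. That run costs $O(jN(\log N)^n)$ operations. Summing over the powers of two $j<2k$ gives the cost bound. The last assertion follows from Lemma 6.1. ∎

In particular, whenever the solution is unique, as it is under the assumptions of [23], $x^k$ converges to it R-quadratically. The linear growth of the cost in $k$ cannot be improved.

**Proposition 6.1** *There is an instance with integer data, $n=d=2$, $m=5$ and $X=\Re^2$, for which the following holds. Consider any algorithm that uses finitely many rational constants and, given the integer $k$, returns $x$ with $f(x)\le(1+2^{-2^k})f^*$. For all large $k$, it performs at least $k/3$ operations.*

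**Proof.** Bajaj [4] exhibited five integer points in the plane whose unique Fermat–Weber point has an algebraic coordinate $\xi^*$ that is not expressible by radicals. Let $\xi$ be the corresponding coordinate of the output after $j$ operations. It is obtained from the rationals by field operations and square roots. So $\xi\ne\xi^*$, and $\xi$ has degree at most $2^j$.

The absolute logarithmic height of a sum, difference, product or quotient is at most the sum of the two heights plus $\log2$. Taking a square root halves the height [5, Section 1.5]. Thus, for $k\ge2$, the number $\xi-\xi^*$ has degree at most $c_12^j$ and height at most $c_12^j\log k$, with $c_1$ independent of $j$ and $k$.

By Liouville's inequality [5, Section 1.5], a nonzero algebraic number has modulus at least $\exp(-\text{degree}\times\text{height})$. With Lemma 6.1 this gives

$$\exp(-c_1^2\,4^j\log k)\le|\xi-\xi^*|\le c_2\,2^{-2^{k-1}} .$$

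Hence $j\ge k/3$ for large $k$. ∎

## 7 Conclusion

For a fixed number of variables, a sum of Euclidean norms can be minimized over any nonempty polyhedron with an R-quadratic rate for the duality gap. The rate starts at the first iteration and is the same for all data. No rank, uniqueness, second-order or complementarity condition is needed, and the amortized cost of an iteration is nearly linear in the size of the problem.

These are complexity results in exact real arithmetic. We have not implemented the method, and we make no claim about rounding errors or bit complexity. Two questions remain. The first is whether the factor $(\log N)^{n-1}$ multiplying $\log\log(1/\varepsilon)$ in (1.3) can be removed. The second is how far $C(n)$ can be reduced. A data-independent bound polynomial in $n$, $N$ and $\log\log(1/\varepsilon)$ would in particular solve feasible systems of linear inequalities in a number of real operations polynomial in their dimensions.
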